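\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{D-Optimal Design for Tomography at High Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

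\begin{document}

\begin{abstract}
We determine the high-resolution limit of the D-optimal design problem of planar X-ray tomography. For pixel, linear-interpolation and band-limited projectors, optimal designs converge to the unique maximizer of an explicit concave functional. Consequently, one coarse solve yields a design that is nearly optimal on all finer levels. For band-limited images the limit has a closed form: the slopes are uniformly distributed, and within each view the rays are weighted by their chord lengths. On an $N\times N$ grid, $2N$ views are then a sharp threshold between efficiency zero and efficiency one, whereas equidistant angles need at least $\pi N$. Below the threshold we find the best distribution of views for small noise. At every noise level we determine the maximal information up to the factor $e\ln 2/2=0.942\ldots$
\end{abstract}

\maketitle
\tableofcontents

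\section{Introduction}

We study the D-optimal design problem
\begin{equation}\label{eq:problem}
\Phi_N^{\max}=\sup_{\mu}\Phi_N(\mu),\qquad
\Phi_N(\mu)=\frac1n\ln\det M_N(\mu),\qquad
M_N(\mu)=N\int a_za_z^*\,d\mu(z).
\end{equation}
Here an image with $n\sim N^2$ pixels is observed through line integrals, and $a_z$ is the row of the projection matrix that belongs to the ray $z$. The \emph{design} $\mu$ is a probability measure that distributes the exposure over the rays. Its \emph{efficiency}
\[
\eff_N(\mu)=\exp\big(\Phi_N(\mu)-\Phi_N^{\max}\big)\in[0,1]
\]
is the fraction of the exposure with which an optimal design would reach the same determinant. By Carath\'eodory's theorem, finitely supported designs give the same supremum.

Elshiaty and Petra \cite{EP} apply their multilevel Bregman proximal gradient method to \eqref{eq:problem} on a finite set of rays. They build the coarse model by halving the resolution. From the computed weights they select $15$ projection directions, or \emph{views}, for a $31\times31$ image, and compare them with equidistant ones. Cost and numerical instability keep this experiment far smaller than their reconstruction experiments.

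The experiment raises two questions: (i) does a coarse design problem determine the solution of a fine one, and (ii) which views should be chosen? The first is less innocent than it is for reconstruction. A determinant gives all frequencies the same weight, and three quarters of them are absent from the next coarser level. Moreover, a design may oscillate on the pixel scale or align its rays with the grid. It is therefore not evident that the levels approximate a common problem. We answer both questions in the limit $N\to\infty$.

\subsection*{Related work}
General methods for D-optimal design include Bregman gradient descent \cite{LFN}, multiplicative updates \cite{CCLY} and recent high-accuracy algorithms \cite{LYJGH}. They work with the full matrix, so their cost grows with $N$. Tomographic designs have been computed numerically in \cite{RCC,BHHHP,HHP,JNZ}. In \cite{HHP}, equidistant angles are described as arguably the globally optimal reference directions in the plane. The closest limit theorem known to us concerns polynomial regression, where D-optimal designs converge to an equilibrium measure \cite{BBLW}.

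Sampling theory gives Nyquist conditions for the Radon transform \cite{Natterer}, and Stefanov \cite{Stefanov1,Stefanov2} describes sampling and angular aliasing in phase space. Equally spaced slopes are known from linograms and the pseudopolar transform \cite{EH,ACDIS}. Nyquist rules for noncircular fields of view appear in \cite{LGN}, and a spectral analysis of equidistant views of a disc in \cite{HS}. We do not claim these sampling schemes. Our results concern optimality among \emph{all} designs, including irregular and undersampled ones.

Several of our tools are borrowed. The approximation of a tomographic Fisher matrix by a local convolution goes back at least to \cite{FR}. We use semiclassical measures \cite{Zworski}, locally Toeplitz matrices \cite{GS}, dimension counting in the manner of Landau \cite{Landau}, and Beurling's sampling argument as developed in \cite{OU}.

\subsection*{Contribution and organization}
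Section~\ref{sec:prelim} introduces the projectors and analyzes a single ray. Section~\ref{sec:main} contains the main results. Theorem~\ref{thm:limit} identifies the limit of \eqref{eq:problem} and proves that optimal designs converge. Theorem~\ref{thm:transfer} deduces that any fixed efficiency below one is reached by a coarse problem whose size does not depend on $N$. Theorem~\ref{thm:few} treats the choice of $\alpha N$ views for projectors without aliasing. Section~\ref{sec:models} evaluates these results in three models. For band-limited square images we obtain the threshold of $2N$ views and the optimal undersampled designs. Equidistant angles are suboptimal there and for the pixel model, and they are nearly optimal for an isotropic model on a disc.

\subsection*{Notation}
We write $\T=\R/\Z$ and $\sinc y=\sin(\pi y)/(\pi y)$. The Euclidean norm is $|\cdot|$, and $|E|$ also denotes the Lebesgue measure of a set. For matrices, $\|\cdot\|$, $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_{\rm HS}$ are the operator, trace and Hilbert--Schmidt norms. Positive constants $c,C$ are independent of $N$. Statements about sequences also apply along subsequences of resolutions.

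\section{The discrete design problem}\label{sec:prelim}

Let $\Omega\subset\R^2$ be a bounded convex set of area one. Images are vectors indexed by $G_N=\Z^2\cap N\Omega$, so that $n=N^2+O(N)$. The choice $\Omega=[0,1)^2$ gives $N\times N$ images.

Let $\Theta$ be the disjoint union of the segments $\{(1,t):|t|\le1\}$ and $\{(t,1):|t|\le1\}$. We call $t$ the \emph{slope} of the view $\omega\in\Theta$ and put $d\omega=dt$, so $\Theta$ has measure $4$. Formulas are written for $\omega=(1,t)$; on the other segment the coordinates are exchanged. Almost every frequency $\eta\in\R^2$ has a unique representation
\[
\eta=u\omega,\qquad |u|=|\eta|_\infty,\qquad d\eta=|u|\,du\,d\omega .
\]
A ray $z=(\omega,s)\in Z:=\Theta\times\R$ is the line $\{x:x\cdot\omega=s\}$. Its chord length divided by $|\omega|$ is
\[
\ell(\omega,s)=\big|\{x_2:(s-tx_2,x_2)\in\Omega\}\big|,\qquad \int_\R\ell(\omega,s)\,ds=1 .
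\]
A \emph{projector} is a Borel family of kernels $k_\omega$ with Fourier transforms $\kappa_\omega$. It defines the rows
\[
a_{\omega,s}(p)=k_\omega(p\cdot\omega-Ns),\quad p\in G_N,\qquad
k_\omega(y)=\int_\R\kappa_\omega(u)e^{2\pi iuy}\,du .
\]
The first of the following assumptions is in force throughout.

\begin{assumption}[Regularity]\label{A}
The map $\omega\mapsto\kappa_\omega$ is continuous into $L^2(\R)$, and
\[
|k_\omega(y)|+\Var(k_\omega;[y,y+1])\le\frac{C}{1+|y|},\qquad
|\kappa_\omega(u)|\le\frac{C}{1+|u|},
\]
where $\Var$ denotes total variation.
\end{assumption}

\begin{assumption}[Full band]\label{B}
We have $|\kappa_\omega(u)|\ge c$ for $|u|<1/2$.
\end{assumption}

\begin{assumption}[No aliasing]\label{C}
The $k_\omega$ are continuous. The $\kappa_\omega$ vanish outside $[-1/2,1/2]$ and have uniformly bounded variation.
\end{assumption}

\begin{remark}\label{rem:projectors}
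The \emph{pixel projector} records the lengths of the intersections of a ray with the pixels. Its kernel is a trapezoid, and $\kappa_\omega(u)=|\omega|\sinc(u)\sinc(tu)$. Linear interpolation gives $\kappa_\omega(u)=|\omega|\sinc^2(u)$. Both satisfy Assumptions~\ref{A} and~\ref{B}. The \emph{band-limited projector} $k_\omega=|\omega|\sinc$ satisfies all three assumptions.

If a projector satisfies Assumptions~\ref{A} and~\ref{C}, then so does the complex-valued projector with transforms $\kappa_\omega1_U$, for any interval $U$. The decay of its kernel and of the derivative follows by integration by parts.
\end{remark}

Put $s_0=1+2\sup_{x\in\Omega,\,\omega\in\Theta}|x\cdot\omega|$. Summing the bound on $k_\omega$ over the grid gives
\begin{equation}\label{eq:rownorm}
|a_{\omega,s}|^2\le CN\quad\text{for all }s,\qquad
|a_{\omega,s}|^2\le C/s^2\quad\text{for }|s|\ge s_0 .
\end{equation}
With $\hat f(\eta)=\sum_pf(p)e^{-2\pi ip\cdot\eta}$, Plancherel's theorem gives
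\begin{equation}\label{eq:slice}
N\int_\R|a_{\omega,s}^*f|^2\,ds=\int_\R|\kappa_\omega(u)|^2\,|\hat f(u\omega)|^2\,du .
\end{equation}
We use $M_N$ and $\Phi_N$ also for unnormalized measures, and we identify a density with its measure. For Hermitian $M,M'$ and Lipschitz $F$ we have the standard inequalities \cite{Bhatia}
\begin{equation}\label{eq:perturb}
\begin{aligned}
|\tr F(M)-\tr F(M')|&\le\operatorname{Lip}(F)\,\|M-M'\|_{\rm tr},\\
\|TT^*-T'T'^*\|_{\rm tr}&\le(\|T\|_{\rm HS}+\|T'\|_{\rm HS})\,\|T-T'\|_{\rm HS}.
\end{aligned}
\end{equation}

\subsection{Localization in position and frequency}
The phase space is $X=\overline\Omega\times\T^2$, which has measure one. Let $L=\lceil\sqrt N\rceil$, and let $W$ run through the integer translates of $\{0,\dots,L-1\}^2$ that meet $G_N$. Choose $p_W\in W\cap G_N$ and put $e_{W,\xi}(p)=L^{-1}1_W(p)e^{2\pi ip\cdot\xi}$ for $p\in G_N$. For $b\in C(X)$ define
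\[
\Op_N(b)=\sum_W\int_{\T^2}b(p_W/N,\xi)\,e_{W,\xi}e_{W,\xi}^*\,d\xi .
\]

\begin{lemma}\label{lem:op}
The map $\Op_N$ preserves positivity, $\Op_N(1)=\Id$, and $\|\Op_N(b)\|\le\sup|b|$. Moreover:
\begin{enumerate}
\item[(a)] If $b=\beta(x)e^{2\pi im\cdot\xi}$ with $m\in\Z^2$, then $\Op_N(b)$ differs by $o(1)$ in norm from the map $f\mapsto\beta(\cdot/N)f(\cdot+m)$, where $f$ is extended by zero.
\item[(b)] If $b$ is real and $F$ is continuous, then $N^{-2}\tr F(\Op_N(b))\to\int_XF(b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $b$ as in (a), the only nonzero entries are at the positions $(p,p+m)$. They equal $L^{-2}\sum_{W\ni p,p+m}\beta(p_W/N)$, which is $\beta(p/N)+o(1)$ uniformly in $p$. This proves (a). The same formula gives $\Op_N(1)=\Id$, and the norm bound follows by Cauchy--Schwarz.

By (a), the trace of a product of such matrices is $N^2\int_\Omega\prod_j\beta_j+o(N^2)$ if $\sum_jm_j=0$, and $o(N^2)$ otherwise. This proves (b) for polynomials $F$ and finite sums of such symbols. Uniform approximation gives the general case.
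\end{proof}

\subsection{Properties of a single ray}
Each ray defines a positive measure on $X$ by
\[
\Gamma_N^z(b)=N^{-1}a_z^*\Op_N(b)\,a_z .
\]
Its mass is bounded by \eqref{eq:rownorm}. With $b$ extended by zero outside $\overline\Omega$, put
\[
(\mathcal Sb)(\omega,s)=\int_\R\int_\R|\kappa_\omega(u)|^2\,b\big((s-tx_2,x_2),u\omega\big)\,du\,dx_2 .
\]
The next lemma shows that $\mathcal S$ describes generic rays. Rays aligned with the grid may behave differently, but they see only a null set of frequencies.

\begin{lemma}[Generic and aligned rays]\label{lem:ray}
Let $z_N=(\omega_N,s_N)\to z=(\omega,s)$.
\begin{enumerate}
\item[(a)] If the slope of $\omega$ is irrational, or if Assumption~\ref{C} holds, then $\Gamma_N^{z_N}(b)\to(\mathcal Sb)(z)$ for every $b\in C(X)$ that vanishes near $\partial\Omega\times\T^2$.
\item[(b)] If $v\cdot\omega=0$ for some $v\in\Z^2\setminus\{0\}$, then every weak limit point of $\Gamma_N^{z_N}$ is carried by $\{x\in\partial\Omega\}\cup\{v\cdot\xi\in\Z\}$.
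\end{enumerate}
\end{lemma}

\begin{proof}
Write $\omega_N=(1,t_N)$, $k=k_{\omega_N}$ and $y_p=p\cdot\omega_N-Ns_N$. Let $\beta$ be continuous with compact support in the interior of $\Omega$.

(a) By Fej\'er's theorem it suffices to take $b=\beta(x)e^{2\pi im\cdot\xi}$. Lemma~\ref{lem:op} gives
\[
\Gamma_N^{z_N}(b)=\frac1N\sum_p\beta(p/N)\,k(y_p+m\cdot\omega_N)\overline{k(y_p)}+o(1).
\]
The terms with $|y_p|>\sqrt N$ contribute $O(N^{-1/2})$. In the other terms, $p/N$ is within $o(1)$ of $(s-tp_2/N,p_2/N)$. Hence
\[
\Gamma_N^{z_N}(b)=\frac1N\sum_{p_2}\beta(s-tp_2/N,p_2/N)\,g_N(t_Np_2-Ns_N)+o(1),
\]
where $g_N(y)=\sum_{j\in\Z}k(y+j+m\cdot\omega_N)\overline{k(y+j)}$. By Assumption~\ref{A}, these periodic functions have uniformly bounded variation over a period. Their means tend to $\int|\kappa_\omega(u)|^2e^{2\pi ium\cdot\omega}\,du$. It remains to replace $g_N$ by its mean.

Under Assumption~\ref{C}, $g_N$ is constant by Parseval's identity. Otherwise $t$ is irrational, and we split the sum into blocks of $q$ consecutive terms. On each block, $\beta$ is constant up to $o(1)$. By Koksma's inequality \cite{KN}, the block average of $g_N$ differs from the mean by at most the variation times the discrepancy of $\{jt_N\bmod1\}_{j=1}^q$. This discrepancy tends to zero if first $N\to\infty$ and then $q\to\infty$.

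(b) We may assume $v_2>0$. Put $\delta_N=v\cdot\omega_N\to0$. Each orbit $p+\Z v$ has one base point with $0\le p_2<v_2$, and at most $C$ base points have $y_p$ in a given unit interval. Along the part of an orbit in $G_N$, the value $y_p$ moves monotonically and stays within $CN|\delta_N|$ of its base value. Thus at most $C(1+N|\delta_N|)$ orbits visit $[j,j+1]$. By the variation bound, the points of one orbit with $y_p\in[j,j+1]$ contribute at most $C(1+|j|)^{-2}$ to the sum
\[
\sum_{p\in G_N}|k(y_{p+v})-k(y_p)|^2 .
\]
This sum is therefore $O(1+N|\delta_N|)=o(N)$. By Lemma~\ref{lem:op}(a), $\Gamma_N^{z_N}\big(\beta(x)|1-e^{2\pi iv\cdot\xi}|^2\big)\to0$ for every $\beta\ge0$ as above, which proves (b).
\end{proof}

\section{D-optimal design at high resolution}\label{sec:main}

We first allow any number of views and then, in Section~\ref{sec:few}, impose a budget.

\subsection{Limit model}
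For $w\in L^1(Z)$ define
\begin{equation}\label{eq:symbol}
\sigma_w(x,\xi)=\sum_{u\omega\in\xi+\Z^2}\frac{|\kappa_\omega(u)|^2}{|u|}\,w(\omega,x\cdot\omega).
\end{equation}
The sum collects the rays through $x$ that see the frequency $\xi$ or one of its aliases. The change of variables $\eta=u\omega$ gives
\begin{equation}\label{eq:adjoint}
\int_Xb\,\sigma_w=\int_Z(\mathcal Sb)\,w,\qquad \|\sigma_w\|_{L^1}\le C\|w\|_{L^1}.
\end{equation}
The limit objective is the concave functional
\[
J(w)=\int_X\ln\sigma_w\in[-\infty,\infty),\qquad w\ge0 .
\]
It has the form of a Poisson log-likelihood and contains no determinant. Let $J^{\max}$ be its supremum over probability densities, and fix the probability density
\[
w_0(\omega,s)=\frac1{4\pi(1+s^2)} .
\]
Under Assumption~\ref{B} we have $\sigma_{w_0}\ge c$. Together with Jensen's inequality, this shows that $J^{\max}$ is finite.

\subsection{Convergence}
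We begin by showing that no design gains from structure on small scales.

\begin{proposition}[Upper bound]\label{prop:upper}
Let measures $\mu_N$ of bounded mass converge vaguely to $\mu$, and let $w$ be the density of the absolutely continuous part of $\mu$. Then $\limsup\Phi_N(\mu_N)\le J(w)$.
\end{proposition}

\begin{proof}
Put $\Gamma_N=\int\Gamma_N^z\,d\mu_N(z)$, so that $\Gamma_N(b)=N^{-2}\tr(\Op_N(b)M_N(\mu_N))$. Pass to a subsequence that realizes the upper limit and along which $\Gamma_N\to\Gamma$ weakly. We claim that the absolutely continuous part of $\Gamma$ has density $\sigma_w$.

Multiply $\mu_N$ by a continuous cutoff in $s$ that equals one on $[-s_0,s_0]$. By \eqref{eq:rownorm} this changes neither $\Gamma$ nor $\sigma_w$. For the claim we may therefore assume weak convergence. If the masses tend to zero, there is nothing to prove. Otherwise we normalize and use Skorokhod's representation to realize $\mu_N$ and $\mu$ as the laws of random rays with $z_N\to z$ almost surely. Split $\Gamma_N=\mathbb E\,\Gamma_N^{z_N}$ according to the slope of $z$.

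By Lemma~\ref{lem:ray}(b), each rational slope contributes a singular measure in the limit. Its mass is at most $C$ times the probability of that slope, uniformly in $N$. So the rational slopes together contribute a singular measure.

By Lemma~\ref{lem:ray}(a) and dominated convergence, the irrational slopes contribute $b\mapsto\int_{t\notin\mathbb Q}\mathcal Sb\,d\mu$ away from the null set $\partial\Omega\times\T^2$. The absolutely continuous part of $\mu$ gives $\sigma_w$ by \eqref{eq:adjoint}. Its singular part is carried by a null set $E\subset Z$. It gives a measure carried by $\{(x,u\omega\bmod\Z^2):(\omega,x\cdot\omega)\in E\}$, which is a null set by Fubini's theorem. This proves the claim.

For $B\succ0$ and $M\succeq0$ we have $\ln\det M\le\tr(BM)-n-\ln\det B$. Take $B=\Op_N(b)$ with $b>0$ continuous. Lemma~\ref{lem:op}(b) yields
\[
\limsup\Phi_N(\mu_N)\le\int_Xb\,d\Gamma-1-\int_X\ln b .
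\]
By approximation in $L^1(\Gamma+dx\,d\xi)$, this extends to Borel functions $b$ that lie between positive constants. Choose $b=1/(\Lambda+\delta)$ on a null set carrying the singular part of $\Gamma$, and $b=1/(\min\{\sigma_w,\Lambda\}+\delta)$ elsewhere. The right-hand side is then at most $\Gamma(X)/\Lambda+\int_X\ln(\sigma_w+\delta)$. Let $\Lambda\to\infty$ and $\delta\to0$.
\end{proof}

\begin{proposition}[Lower bound]\label{prop:lower}
Let Assumption~\ref{B} hold. If $w\in L^1(Z)$ and $w\ge\varepsilon w_0$ for some $\varepsilon>0$, then $\Phi_N(w)\to J(w)$.
\end{proposition}

\begin{proof}
\emph{Step 1: the eigenvalue distribution.} We show that
\begin{equation}\label{eq:szego}
N^{-2}\tr F(M_N(w))\to\int_XF(\sigma_w)
\end{equation}
for Lipschitz $F$ and all integrable $w\ge0$. By \eqref{eq:rownorm}, $\|M_N(w)-M_N(w')\|_{\rm tr}\le CN^2\|w-w'\|_{L^1}$. In view of \eqref{eq:perturb} and \eqref{eq:adjoint}, we may assume that $w$ is smooth with compact support in $\{|t|<1\}$.

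Next, $M_N(w)=TT^*$, where $T$ has the kernel $\sqrt{Nw(z)}\,a_z(p)$. This operator is linear in $\kappa$, and $\|T\|_{\rm HS}^2\le n\,(\sup w)\|\kappa\|_{L^2(\Theta\times\R)}^2$. The symbol $\sigma_w\in L^1$ also depends continuously on $\kappa\in L^2$. So we may assume that $\kappa$ is smooth with compact support in $\{u\neq0\}$.

With $x=p/N$, the substitution $y=p\cdot\omega-Ns$ gives
\begin{equation}\label{eq:entries}
\begin{aligned}
M_N(w)_{p,p+m}&=\int_\Theta\int_\R A_N(x,u\omega)\,e^{-2\pi ium\cdot\omega}\,|u|\,du\,d\omega,\\
A_N(x,u\omega)&=\frac{\overline{\kappa_\omega(u)}}{|u|}\int_\R w(\omega,x\cdot\omega-y/N)\,k_\omega(y)e^{-2\pi iuy}\,dy .
\end{aligned}
\end{equation}
The functions $A_N(x,\cdot)$ are smooth on $\R^2$ and have a common compact support. They converge to $|\kappa_\omega(u)|^2w(\omega,x\cdot\omega)/|u|$ with all derivatives, uniformly in $x$. Hence the entry \eqref{eq:entries} is the $m$-th Fourier coefficient of $\sigma_w(x,\cdot)$, up to a uniform error $o(1)(1+|m|)^{-3}$. Summing over $m$ and using Lemma~\ref{lem:op}(a), we get $\|M_N(w)-\Op_N(\sigma_w)\|\to0$. Lemma~\ref{lem:op}(b) gives \eqref{eq:szego}.

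\emph{Step 2: the small eigenvalues.} We return to the given $w$ and $\kappa$. By \eqref{eq:slice} and Assumption~\ref{B}, the constant density satisfies
\begin{equation}\label{eq:frame}
M_N(1)\succeq c\,\Id .
\end{equation}
By \eqref{eq:rownorm}, $\tr M_N(1_{|s|>r})\le CN/r$ for $r\ge s_0$. With $r=s_0$, this shows that all but $O(N)$ eigenvalues of $M_N(w)$ exceed some $c'>0$. With $r=N^2$, it shows that all of them exceed $c''N^{-4}$ for large $N$. Thus, for $F(y)=\ln\max\{y,c'\}$,
\[
\ln\det M_N(w)\ge\tr F(M_N(w))-O(N\ln N).
\]
Since $F\ge\ln$, \eqref{eq:szego} gives $\liminf\Phi_N(w)\ge J(w)$. Proposition~\ref{prop:upper} gives the reverse inequality.
\end{proof}

The two bounds lead to our first main result.

\begin{theorem}[High-resolution limit]\label{thm:limit}
Let Assumption~\ref{B} hold.
\begin{enumerate}
\item[(a)] $J$ has a unique maximizer $w^*$ among probability densities, and $\Phi_N^{\max}\to J(w^*)$.
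\item[(b)] Every sequence of designs with $\eff_N(\mu_N)\to1$ converges weakly to $w^*$.
\item[(c)] For $0<\varepsilon<1$, the fixed design $(1-\varepsilon)w^*+\varepsilon w_0$ has limiting efficiency at least $1-\varepsilon$.
\item[(d)] If Assumption~\ref{C} holds as well, then $w^*=\ell/4$.
\end{enumerate}
\end{theorem}

The design in (d) draws a uniform point of $\Omega$ and a uniform element of $\Theta$, and measures the ray that they determine.

\begin{proof}
For any probability density $w$ we have $J((1-\varepsilon)w+\varepsilon w_0)\ge J(w)+\ln(1-\varepsilon)$. Proposition~\ref{prop:lower} therefore gives $\liminf\Phi_N^{\max}\ge J^{\max}$.

Let $\eff_N(\mu_N)\to1$. Take any vaguely convergent subsequence, and let $w$ be the density of the absolutely continuous part of its limit. Along this subsequence, Proposition~\ref{prop:upper} gives
\[
J^{\max}\le\liminf\Phi_N^{\max}\le\limsup\Phi_N^{\max}\le J(w)\le J^{\max}+\ln\int_Zw .
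\]
Hence $\int w=1$. The limit has no singular part, no mass escapes, and $w$ is a maximizer. Parts (a)--(c) follow once the maximizer is known to be unique.

Every maximizer vanishes where $\ell=0$, since mass placed there does not enter \eqref{eq:symbol}. Let $g$ be the difference of two maximizers. Strict concavity of the logarithm gives $\sigma_g=0$ almost everywhere. On $\Omega\times\{|\xi|_\infty<\delta\}$, with $\delta<1/2$, the term $u\omega=\xi$ of \eqref{eq:symbol} thus equals minus the sum of the other terms. In each of the other terms, $u$ lies within $\delta$ of an integer $j\ne0$ with $\dist(jt,\Z)<2\delta$. Integrating absolute values and using Assumptions~\ref{A} and~\ref{B}, we obtain
\[
c\,\delta\int_Z|g|\ell\le C\delta\int_Z|g|\ell\,\sum_{j\neq0}j^{-2}\,1_{\{\dist(jt,\Z)<2\delta\}} .
\]
The last sum is bounded, and for irrational $t$ it tends to zero with $\delta$. Hence $g=0$.

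Under Assumption~\ref{C}, the sum \eqref{eq:symbol} has one term. Since $\int_{-1/2}^{1/2}|u|\,du=1/4$,
\begin{equation}\label{eq:gibbs}
J(w)=\mathrm{const}+\int_Z\frac\ell4\,\ln w .
\end{equation}
As $\ell/4$ is a probability density, Gibbs' inequality proves (d).
\end{proof}

\begin{remark}[Independence of the object]
With photon noise, the precision $h(z)$ of a measurement depends on the object, and $\mu$ is replaced by $h\mu$. Suppose that $h$ is continuous and lies between positive constants. Then both propositions apply to $h\mu$. In case (d), \eqref{eq:gibbs} shows that $J(hw)-J(w)$ does not depend on $w$. The limit design is therefore $\ell/4$ for every such $h$.
\end{remark}

\subsection{Transfer between levels}
Tile $Z$ by squares of side $h$, where $1/h$ is an integer. Let $E_h\mu$ be the density that spreads the mass of each tile uniformly over that tile. We prolong a coarse design by
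\[
P\mu=(1-\varepsilon)E_h\mu+\varepsilon w_0 .
\]
Some spreading over new views is necessary: by Proposition~\ref{prop:upper}, designs on a fixed finite set of views have efficiency tending to zero.

\begin{theorem}[One coarse solve suffices]\label{thm:transfer}
Let Assumption~\ref{B} hold and let $0<\varepsilon<1$. There are $h,\delta>0$ and $N_0$ such that, for all $N_H,N\ge N_0$ and every design $\mu$,
\[
\eff_{N_H}(\mu)\ge1-\delta\quad\Longrightarrow\quad\eff_N(P\mu)\ge(1-\varepsilon)^3 .
\]
\end{theorem}

In particular, the ratio $N/N_H$ may be arbitrarily large.

\begin{proof}
On $\{w\ge\varepsilon w_0\}$ the symbols are bounded away from zero, so $J$ is $L^1$-continuous there. Since $E_hw^*\to w^*$ in $L^1$, we can fix $h$ with $J(Pw^*)>J^{\max}+2\ln(1-\varepsilon)$. Proposition~\ref{prop:lower} and Theorem~\ref{thm:limit}(a) give $\eff_N(Pw^*)\ge(1-\varepsilon)^2$ for large $N$.

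Only finitely many tiles have positive $w^*$-mass. For suitable $\delta$ and $N_0$, the hypothesis forces $\mu$ to give each of them at least $1-\varepsilon$ times that mass. Otherwise a sequence of counterexamples would contradict Theorem~\ref{thm:limit}(b). It follows that $P\mu\ge(1-\varepsilon)Pw^*$. Efficiency is monotone and homogeneous of degree one, which proves the assertion.
\end{proof}

\subsection{Designs with few views}\label{sec:few}
In this subsection Assumption~\ref{C} holds, and $\V_N$ is a list of at most $\alpha N$ views. We say that $\V_N$ has \emph{view density} $\nu$ if $N^{-1}\sum_{\omega\in\V_N}\delta_\omega$ converges weakly to a measure $\bar\nu$ whose absolutely continuous part has density $\nu$. Every sequence of lists has a subsequence with a view density, and $\int\nu\le\alpha$.

Few views do not determine the image stably, so we also consider the Bayesian D-criterion
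\[
\Psi_N(\V,\tau)=N^{-2}\ln\det\big(\Id+\tau M_N(\V)\big),\qquad
M_N(\V)=\sum_{\omega\in\V}\int_\R a_{\omega,s}a_{\omega,s}^*\,ds .
\]
Up to normalization, this is the information gained about an image with independent standard Gaussian coefficients when every view receives the exposure $\tau$. A prior power spectrum, or an exposure that depends on the view, can be absorbed into $\kappa$. By Parseval's identity, $M_N(\V)$ is unchanged if the integral is replaced by the Riemann sum over the detectors $s\in N^{-1}\Z$.

The limit is described by two concave functionals. Both are integrals over $\Theta\times\R\times[-1/2,1/2]$:
\begin{align*}
R(\nu)&=\int\min\{\nu,|u|\ell\}\,du\,ds\,d\omega\ \le1,\\
H_\tau(\nu)&=\int\min\{\nu,|u|\ell\}\,\ln\Big(1+\tau|\kappa_\omega(u)|^2\max\Big\{\ell,\frac\nu{|u|}\Big\}\Big)\,du\,ds\,d\omega .
\end{align*}
The minimum compares the local density $\nu$ of data with the local density $|u|\ell$ of unknowns.

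\subsubsection{Arbitrary views}
A \emph{cell} is a product $Q=I\times S\times U$ of compact intervals of views, offsets and frequencies, with $U\subset[-1/2,1/2]$. Let $a^U_{\omega,s}$ denote the rows of the projector $\kappa_\omega1_U$.

\begin{lemma}[Dimension of a cell]\label{lem:cell}
Let $\V_N$ have a view density, and put
\[
d_Q=\min\Big\{\bar\nu(I)\,|S|\,|U|,\ \int_Q|u|\ell\Big\}.
\]
There are subspaces $V_Q\subset\mathbb C^{G_N}$ of dimension at most $(d_Q+o(1))N^2$ such that $\dist(a^U_{\omega,s},V_Q)^2=o(N)$, uniformly for $\omega\in\V_N\cap I$ and $s\in S$.
\end{lemma}

\begin{proof}
We give one construction for each term of the minimum.

Expand $u\mapsto e^{-2\pi iuNs}$ in the orthogonal basis $e^{-2\pi iuj/|U|}$, $j\in\Z$, of $L^2(U)$. Keep the $N|S||U|+O(\sqrt N)$ terms with $\dist(j/|U|,NS)\le\sqrt N$. For $s\in S$ the squared error is $O(N^{-1/2})$. By Parseval's identity along the rows of the grid, the map
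\[
g\mapsto\Big(\int_U\kappa_\omega(u)g(u)e^{2\pi iup\cdot\omega}\,du\Big)_{p\in G_N}
\]
has norm $O(\sqrt N)$. Apply it to the retained basis functions for each of the at most $(\bar\nu(I)+o(1))N$ views in $I$. Their images span the first subspace.

The compact set $Q'=\{(x,u\omega)\in X:(\omega,x\cdot\omega,u)\in Q\}$ has measure $\int_Q|u|\ell$. Choose a continuous $b:X\to[0,1]$ that vanishes on $Q'$ and near $\partial\Omega\times\T^2$, and that equals one outside a set of measure $|Q'|+\delta$. By Lemma~\ref{lem:ray}(a) and compactness, $(a_z^U)^*\Op_N(b)a_z^U=o(N)$ uniformly for $z\in I\times S$. Let $V_Q$ be the spectral subspace of $\Op_N(b)$ for $[0,1/2]$. Then $\dist(a^U_z,V_Q)^2=o(N)$, and $\dim V_Q\le(|Q'|+\delta+o(1))N^2$ by Lemma~\ref{lem:op}(b). Let $\delta$ tend to zero sufficiently slowly.
\end{proof}

\begin{proposition}[Upper bounds]\label{prop:fewupper}
Let $\V_N$ have view density $\nu$.
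\begin{enumerate}
\item[(a)] For any designs $\mu_N$ carried by $\V_N\times\R$ and any $\varepsilon>0$, at most $(R(\nu)+o(1))N^2$ eigenvalues of $M_N(\mu_N)$ exceed $\varepsilon$.
\item[(b)] For every $\tau>0$, $\limsup\Psi_N(\V_N,\tau)\le H_\tau(\nu)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Divide $\Theta\times[-s_0,s_0]\times[-1/2,1/2]$ into cells by a product grid. After $N\to\infty$, we refine first the intervals $I$, and then $S$ and $U$. The step functions $\bar\nu(I)/|I|$ are bounded in $L^1$ and converge to $\nu$ almost everywhere. In particular, $\sum_Qd_Q\to R(\nu)$ by bounded convergence.

(a) Let $V=\sum_QV_Q$. Since $a_z=\sum_Ua_z^U$, Lemma~\ref{lem:cell} and \eqref{eq:rownorm} give $\dist(a_z,V)^2=o(N)$ uniformly on $\V_N\times\R$. The compression of $M_N(\mu_N)$ to $V^\perp$ thus has trace $o(N^2)$. By interlacing, at most $\dim V+o(N^2)$ eigenvalues exceed $\varepsilon$.

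(b) Assign each view to one interval $I$ that contains it. Let $M_Q$ be the sum of $\int_Sa^U_{\omega,s}(a^U_{\omega,s})^*\,ds$ over the views assigned to $I$. By \eqref{eq:slice} and \eqref{eq:rownorm}, $M_N(\V_N)-\sum_QM_Q$ is positive semidefinite with trace $O(N)$.

Uniformly in $\omega$, there are $N^2\int_S\ell\,ds+o(N^2)$ grid points with $\dist(p\cdot\omega,NS)\le\sqrt N$. The other points contribute $o(N^2)$ to $\tr M_Q$. Therefore
\[
\tr M_Q\le(t_Q+o(1))N^2,\qquad t_Q=\bar\nu(I)\sup_{\omega\in I}\int_S\int_U|\kappa_\omega(u)|^2\ell(\omega,s)\,du\,ds .
\]
The function $M\mapsto\ln\det(\Id+\tau M)$ is subadditive on positive semidefinite matrices. For each $M_Q$, apply Fischer's determinant inequality to $V_Q\oplus V_Q^\perp$. The block on $V_Q^\perp$ has trace $o(N^2)$, and on $V_Q$ we use Jensen's inequality. As $d\ln(1+\tau t/d)$ increases in both $d$ and $t$, we get
\[
\limsup\Psi_N(\V_N,\tau)\le\sum_Qd_Q\ln(1+\tau t_Q/d_Q),
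\]
where terms with $d_Q=0$ are zero.

The sum is the integral of a step function bounded by $C\ln(1+C\bar\nu(I)/|I|)$. These bounds are uniformly integrable. Under the two successive refinements, $d_Q/|Q|\to\min\{\nu,|u|\ell\}$ and $t_Q/|Q|\to\nu|\kappa|^2\ell$ almost everywhere. Hence the sum tends to $H_\tau(\nu)$.
\end{proof}

\subsubsection{Regular views}
Let $\nu\ge0$ be continuous on $\Theta$. We call $\V_N$ \emph{$\nu$-regular} if $\bar\nu=\nu\,d\omega$ and neighboring slopes are $(1+o(1))/(N\nu)$ apart, uniformly on compact subsets of $\{\nu>0,\ |t|<1\}$. An example with at most $N\int\nu$ views is given on each segment by the quantiles $\int_{-1}^{t_j}\nu=j/N$, $j\ge1$. Put
\[
\gamma=\tfrac12e\ln2=0.942\ldots
\]

\begin{proposition}[Spectrum of regular views]\label{prop:regular}
Let $\V_N$ be $\nu$-regular, and let $F$ be Lipschitz with $F(0)=0$. Then
\begin{equation}\label{eq:spectrum}
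\frac{\tr F(M_N(\V_N))}{N^2}\to\int_{\nu>0}\nu\int_0^1F\Big(\frac{|\kappa_\omega(u)|^2\nu}{|u|}\Big\lfloor\frac{|u|\ell}{\nu}+\phi\Big\rfloor\Big)\,d\phi\,du\,ds\,d\omega .
\end{equation}
In particular, $\lim\Psi_N(\V_N,\tau)\ge H_{\gamma\tau}(\nu)$.
\end{proposition}

\begin{proof}
Let $\lambda_N$ be $1/N$ times the sum, over $\omega\in\V_N$, of the images of $du$ under $u\mapsto u\omega$. By \eqref{eq:slice}, $M_N(\V_N)=TT^*$, where $T:L^2(\lambda_N)\to\ell^2(\Z^2)$ has the kernel
\[
\sqrt{\beta(p/N)\rho(\eta)}\;e^{2\pi ip\cdot\eta},\qquad\beta=1_\Omega,\quad\rho(u\omega)=|\kappa_\omega(u)|^2 .
\]
We prove that
\begin{equation}\label{eq:general}
N^{-2}\tr F(TT^*)\to\int_{\nu>0}\nu\int_0^1F(\rho g)\,d\phi\,du\,ds\,d\omega,
\end{equation}
where
\[
g(s,\phi)=\frac\nu{|u|}\sum_{j\in\Z}\beta(s-ty_j,y_j),\qquad y_j=\frac{(\phi+j)\nu}{u}.
\]
For $\beta=1_\Omega$, the sum counts the points of a progression with step $\nu/|u|$ in an interval of length $\ell$. So \eqref{eq:general} implies \eqref{eq:spectrum}.

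We have $\|T\|^2_{\rm HS}=\sum_p\beta(p/N)\int\rho\,d\lambda_N$ and $\iint g\,ds\,d\phi=\int\beta$. By \eqref{eq:perturb} and the continuity of $\omega\mapsto\kappa_\omega$, both sides of \eqref{eq:general} are stable under $L^2$-approximation of $\sqrt\beta$ and $\sqrt\rho$ by continuous functions. We may thus assume that $\beta\in C_c^\infty(\R^2)$, and that $\rho$ is continuous with compact support in $\{\nu>0,\ |t|<1,\ 0<|u|<1/2\}$.

By Poisson summation, $T^*T$ now has the kernel
\[
\sqrt{\rho(\eta)\rho(\eta')}\,N^2\hat\beta(N(\eta-\eta')),
\]
up to an error smaller than any power of $1/N$. Near the support of $\rho$, a square of side $1/N$ has $\lambda_N$-measure $O(N^{-2})$. Schur's test shows that $\|T\|$ is bounded. Since $T$ has rank $O(N^2)$, it suffices to treat $F(y)=y^m$ with $m\ge1$.

Fix a point $\eta=u\omega$ in the supports of $\lambda_N$ and $\rho$. By regularity, the rescaled measures $N^2\lambda_N(\eta+\cdot/N)$ approach the Haar measure $\sum_jdr$ of the group
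\[
\mathcal G=\{r(1,t)+j(0,u/\nu):r\in\R,\ j\in\Z\}.
\]
This holds vaguely along every convergent sequence of base points. Write $\tr(T^*T)^m$ as an $m$-fold integral, and rescale all variables but the first in this way. The rapid decay of $\hat\beta$ gives
\[
N^{-2}\tr(T^*T)^m\to\int\rho^m\,(\hat\beta|_{\mathcal G})^{*m}(0)\,\nu\,du\,d\omega,
\]
with the convolution taken on $\mathcal G$. In the coordinates $(r,j)$, the function $\hat\beta|_{\mathcal G}$ is the Fourier transform of $g$ on $\R\times\T$. Hence the convolution power at zero equals $\iint g^m\,ds\,d\phi$. This proves \eqref{eq:general}.

Finally, take $F(y)=\ln(1+\tau y)$ and put $\zeta=|u|\ell/\nu$. If $\zeta\le1$, the integrand of \eqref{eq:spectrum} equals that of $H_\tau$. Otherwise write $\zeta=j+r$ with an integer $j\ge1$ and $0\le r<1$. The geometric mean of $\lfloor\zeta+\phi\rfloor/\zeta$ over $\phi$ is
\[
\frac{(1+1/j)^r}{1+r/j}\ge\frac{2^r}{1+r}\ge\gamma .
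\]
Since $y\mapsto\ln(1+e^y)$ is convex, the integrand is at least that of $H_{\gamma\tau}$.
\end{proof}

\subsubsection{The best choice of views}
Let $\Psi_N^{\max}(\alpha,\tau)$ be the supremum of $\Psi_N(\V,\tau)$ over all lists of at most $\alpha N$ views. Let $H^{\max}(\alpha,\tau)$ be the supremum of $H_\tau(\nu)$ over all $\nu\ge0$ with $\int\nu\le\alpha$. The first is a nonconvex selection problem, while the second is a concave problem that separates over $\omega$.

\begin{theorem}[Optimal views]\label{thm:few}
Let Assumption~\ref{C} hold. For all $\alpha,\tau>0$,
\[
H^{\max}(\alpha,\gamma\tau)\le\liminf\Psi_N^{\max}(\alpha,\tau)\le\limsup\Psi_N^{\max}(\alpha,\tau)\le H^{\max}(\alpha,\tau).
\]
The outer terms have ratio at least $\gamma$ and differ by less than $0.06$. If Assumption~\ref{B} holds as well, then uniformly for $\tau\ge1$ and $\int\nu\le\alpha$,
\begin{equation}\label{eq:lownoise}
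H_\tau(\nu)=R(\nu)\ln\tau+O(1).
\end{equation}
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:fewupper}(b), applied along subsequences. The functional $H_\tau$ is Lipschitz on $L^1$, so continuous densities suffice for its supremum. Proposition~\ref{prop:regular} then gives the lower bound. The comparison of the outer terms follows from $R\le1$, from $\ln(1/\gamma)<0.06$, and from
\[
\ln(1+\gamma y)\ge\max\{\gamma\ln(1+y),\ \ln(1+y)+\ln\gamma\}.
\]
For \eqref{eq:lownoise}, put $y=|\kappa|^2\max\{\ell,\nu/|u|\}$ and use $\ln\tau+\ln(c\ell)\le\ln(1+\tau y)\le\ln\tau+y$. The two error terms are bounded by $\int\ell\,|\ln(c\ell)|$ and $\int|\kappa|^2\nu\ell\le C\alpha$.
\end{proof}

\section{Three imaging models}\label{sec:models}

We now apply these results to the comparison with equidistant angles made in \cite{EP}. On each segment of $\Theta$, the angle satisfies $|d\theta|=dt/(1+t^2)$. Thus $\lfloor\alpha N\rfloor$ equidistant views are regular with density $\alpha/(\pi(1+t^2))$.

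\subsection{Band-limited square images}
Let $\Omega=[0,1)^2$, and let Assumptions~\ref{B} and~\ref{C} hold. Then $\ell(\omega,\cdot)$ is a trapezoid of height one, with a plateau of length $1-|t|$ and two ramps of length $|t|$. For $y=2\nu\in[0,1]$, the marginal gain from additional views is
\begin{equation}\label{eq:gain}
\begin{aligned}
\frac{\partial}{\partial\nu}\iint\min\{\nu,|u|\ell\}\,du\,ds&=\int_{\ell>y}\Big(1-\frac y\ell\Big)ds=\psi(|t|,y),\\
\psi(t,y)&:=(1+t)(1-y)+2ty\ln y .
\end{aligned}
\end{equation}
For $0\le t\le1$, the function $\psi(t,\cdot)$ decreases strictly from $1+t$ to $0$. For $y\ge1$ the gain vanishes. In particular,
\begin{equation}\label{eq:fullrank}
R(\nu)=1\quad\Longleftrightarrow\quad\nu\ge1/2\ \text{ almost everywhere}.
\end{equation}

\begin{theorem}[The threshold of $2N$ views]\label{thm:threshold}
Consider designs with at most $\alpha N$ views and arbitrary weights on the rays.
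\begin{enumerate}
\item[(a)] If $\alpha<2$, their efficiency tends to zero. If the views are equidistant in angle, the same holds for all $\alpha<\pi$.
\item[(b)] If $\alpha>2$, there are such designs, with equally spaced slopes, whose efficiency tends to one.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Pass to a subsequence with a view density $\nu$. In the first case $\int\nu<2=|\Theta|/2$. In the second, $\nu\le\alpha/(\pi(1+t^2))<1/2$ near $|t|=1$. So $R(\nu)<1$ by \eqref{eq:fullrank}. Since $\tr M_N(\mu_N)\le CN^2$, Proposition~\ref{prop:fewupper}(a) gives
\[
\limsup\Phi_N(\mu_N)\le(1-R(\nu))\ln\varepsilon+C\qquad\text{for all }0<\varepsilon<1 .
\]
Hence $\Phi_N(\mu_N)\to-\infty$, while $\Phi_N^{\max}$ has a finite limit.

(b) Let $q=\lceil(1+\delta)N/2\rceil$, with $\delta>0$ so small that $4q+2\le\alpha N$ for large $N$. Let $\V_N$ consist of the slopes $j/q$, $|j|\le q$, on both segments. Put $w=(1-\varepsilon)\ell/4+\varepsilon w_0$ and
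\[
\mu_N=\frac1q\sum_{\omega\in\V_N}\delta_\omega\otimes w(\omega,s)\,ds .
\]
The mass of $\mu_N$ tends to one. We repeat the proof of Proposition~\ref{prop:lower} with $\int d\omega$ replaced by $q^{-1}\sum_{\V_N}$.

The two approximations in Step 1 remain valid, because $w(\omega,\cdot)\in L^1$ and $\kappa_\omega\in L^2$ depend continuously on $\omega$. We choose the smooth $\kappa$ with support in $0<|u|<1/2$. As a function of $t$, the integrand of \eqref{eq:entries} is $e^{-2\pi ium_2t}$ times a function with compact support in $(-1,1)$ and uniformly bounded derivatives. Since $|um_2|\le N/2\le q/(1+\delta)$, Poisson summation shows that the sum and the integral differ by $O(N^{-3})$ in each entry. Thus \eqref{eq:szego} holds for $M_N(\mu_N)$.

In Step 2, the bound \eqref{eq:frame} is supplied by \eqref{eq:slice} and Lemma~\ref{lem:sampling}. We obtain $\liminf\Phi_N(\mu_N)\ge J(w)\ge J^{\max}+\ln(1-\varepsilon)$. Normalize $\mu_N$, and let $\varepsilon$ tend to zero sufficiently slowly.
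\end{proof}

\begin{corollary}[Optimal undersampling]\label{cor:under}
Let $0<\alpha<2$. The unique maximizer of $R$ subject to $\int\nu\le\alpha$ is the density $\nu_\alpha\le1/2$ given by
\[
\psi(|t|,2\nu_\alpha)=\lambda\quad\text{if }1+|t|>\lambda,\qquad\nu_\alpha=0\quad\text{otherwise},
\]
where $\lambda\in(0,2)$ is determined by $\int\nu_\alpha=\alpha$. In the limit $N\to\infty$, $\nu_\alpha$-regular views attain $\Psi_N^{\max}(\alpha,\tau)$ up to an error that stays bounded as $\tau\to\infty$. Every other view density, including that of equidistant angles, loses a positive multiple of $\ln\tau$.
\end{corollary}

\begin{proof}
The mass of the stated density decreases continuously from $2$ to $0$ as $\lambda$ runs through $[0,2]$. By \eqref{eq:gain}, $\nu_\alpha$ is the unique pointwise maximizer of $R(\nu)-\lambda\int\nu$, and it is continuous. The statements on $\Psi_N$ follow from Theorem~\ref{thm:few} and Propositions~\ref{prop:fewupper}(b) and~\ref{prop:regular}.

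It remains to exclude $2\nu_\alpha=y_0/(1+t^2)$. In that case, differentiating $\psi(t,y_0/(1+t^2))=\lambda$ at $t=0^+$ gives $\partial_t\psi(0,y_0)=0$. Since $\psi$ is affine in $t$, we get $\psi(t,y_0)=\lambda$ for all $t$. Then $\nu_\alpha$ is constant, a contradiction.
\end{proof}

For small $\alpha$ we have $\lambda>1$. The optimal views then lie in two wedges around the diagonals, and directions near the axes are not used.

\subsection{Pixel images}
For the pixel projector, equidistant angles can be improved without changing the weights within a view. Fix $D>\sup_\Omega|x|$. For a probability density $g$ on $[0,\pi]$, let $\mu_g$ draw the normal angle of a ray from $g$, and its signed distance from the origin uniformly from $[-D,D]$. Define $\mu_N^{\rm eq}$ in the same way, with the angle drawn uniformly from any number $K_N$ of equidistant values.

\begin{proposition}\label{prop:pixel}
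For the pixel projector there is a continuous density $g>0$ such that, for every sequence $K_N$,
\[
\liminf\big(\Phi_N(\mu_g)-\Phi_N(\mu_N^{\rm eq})\big)>0 .
\]
\end{proposition}

\begin{proof}
For large $N$, rays at distance greater than $D$ miss all pixels. We may add the density $w_0$ on these rays without changing $\Phi_N$ or $J$. So Proposition~\ref{prop:lower} gives $\Phi_N(\mu_g)\to J(\mu_g)$. Proposition~\ref{prop:upper} gives $\limsup\Phi_N(\mu_N^{\rm eq})\le J(\mu_{1/\pi})$. It suffices to show that $g=1/\pi$ is not stationary.

Put $\chi(\eta)=\sinc^2(\eta_1)\sinc^2(\eta_2)$. Up to the factor $1/(2D)$, the symbol \eqref{eq:symbol} of $\mu_g$ is
\[
\sum_{\eta\in\xi+\Z^2}\chi(\eta)\,g(\arg\eta\bmod\pi)/|\eta| .
\]
Denote it by $\sigma$ when $g=1/\pi$. The derivative of $J(\mu_g)$ at $1/\pi$ in a bounded direction $h$ is $\int_0^\pi h(\theta)\Delta(\theta)\,d\theta$, where
\[
\Delta(\theta)=\int_\R\frac{\chi(re_\theta)}{\sigma(re_\theta)}\,dr,\qquad e_\theta=(\cos\theta,\sin\theta).
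\]
Taking $h=1/\pi$ shows that $\Delta$ has mean one. It is continuous, because $1/\sigma$ is continuous on $\T^2$ and $\chi(re_\theta)\le C/(1+r^2)$. On the axis $\theta=0$, all aliases with $\eta_2\ne0$ vanish. Hence
\[
\Delta(0)=\pi\int_0^1\frac{\Sigma_2(r)}{\Sigma_3(r)}\,dr,\qquad\Sigma_j(r)=\sum_{m\in\Z}|r+m|^{-j}.
\]
By Lemma~\ref{lem:integral}, $\Delta(0)<1$. The direction $h=\Delta-1$ therefore preserves mass and has derivative $\int(\Delta-1)^2>0$.
\end{proof}

\subsection{Isotropic images on a disc}
Let $\Omega$ be a disc centered at the origin, and let Assumption~\ref{C} hold with $|\kappa_\omega(u)|^2=|\omega|\,\chi(|u\omega|)$ for a radial profile $\chi$. This describes an isotropic band-limited prior and a constant exposure per unit of detector length.

\begin{corollary}\label{cor:disc}
Let $\V_N^{\rm eq}$ consist of $\lfloor\alpha N\rfloor$ equidistant views. For all $\alpha,\tau>0$,
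\[
\limsup\Psi_N^{\max}(\alpha,\tau)\le\lim\Psi_N(\V_N^{\rm eq},\tau/\gamma).
\]
\end{corollary}

Thus no choice of views gains more than a $6.2\%$ increase of the exposure would.

\begin{proof}
Use the angle $\theta$, the frequency $r=u|\omega|$, the distance $s'=s/|\omega|$, the chord length $\ell'=|\omega|\ell$ and the angular density $\nu'=|\omega|^2\nu$. Then
\[
H_\tau=\int\min\{\nu',|r|\ell'\}\,\ln\big(1+\tau\chi(|r|)\max\{\ell',\nu'/|r|\}\big)\,dr\,ds'\,d\theta .
\]
The integrand is concave and nondecreasing in $\nu'$, and has no other dependence on $\theta$. By Jensen's inequality, $\nu'=\alpha/\pi$ is a maximizer. Apply Theorem~\ref{thm:few} and Proposition~\ref{prop:regular}.
\end{proof}

\section{Conclusion}
The D-optimal design problems of planar tomography have a common limit across resolutions. This justifies the use of coarse models for them, and it yields optimal designs in closed form when there is no aliasing. Three points remain open. Our convergence results give no rate, so the coarse size in Theorem~\ref{thm:transfer} is not explicit. The results on few views do not cover the pixel projector. Finally, at a fixed noise level we have not located the optimum between the two bounds of Theorem~\ref{thm:few}.

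\appendix

\section{A sampling inequality for equally spaced slopes}
The proof below adapts Beurling's argument, see \cite{OU}. We use two classical facts about a bounded function $g$ on $\R$ of exponential type at most $\Lambda$ \cite{Boas}. First, $|g'|\le\Lambda\sup|g|$. Second, if $g$ is real, then $g'^2+\Lambda^2g^2\le\Lambda^2\sup g^2$. Suppose $|g|$ is maximal at $0$. Applying the second fact to the real part of $g/g(0)$ gives
\begin{equation}\label{eq:riesz}
|g(y)|\ge|g(0)|\cos(\Lambda y)\qquad\text{for }|y|\le\pi/(2\Lambda).
\end{equation}

\begin{lemma}\label{lem:sampling}
Let $\delta>0$ and $q=\lceil(1+\delta)N/2\rceil$. Let $\V_N$ consist of the slopes $j/q$, $|j|\le q$, on both segments of $\Theta$. For large $N$, every $N\times N$ image $f$ satisfies
\[
|f|^2\le\frac{C_\delta}{q}\sum_{\omega\in\V_N}\int_{-1/2}^{1/2}|\hat f(u\omega)|^2\,du .
\]
\end{lemma}

\begin{proof}
Let $g$ be a trigonometric polynomial with frequencies in an axis-parallel square of side $N'=(1+\delta/2)N$. Let $|g|$ be maximal at $\xi\in[-1/2,1/2]^2$, say with $|\xi_2|\le|\xi_1|$. Some point $\xi_1(1,j/q)$ differs from $\xi$ only in the second coordinate, and by at most $1/(4q)$. After a modulation, $g$ has type at most $\pi N'$ in each variable. Since
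\[
\frac{\pi N'}{4q}\le\frac\pi2\cdot\frac{1+\delta/2}{1+\delta},
\]
\eqref{eq:riesz} gives $|g|\ge c_\delta\max|g|$ at that point. By the derivative bound, half of this value persists on a $u$-interval of length $c_\delta'/N$ along the same view. Hence
\[
\max|g|^2\le C_\delta N\sum_{\omega\in\V_N}\int_{-1/2}^{1/2}|g(u\omega)|^2\,du .
\]
Let $L=\lfloor\delta N/2\rfloor$ and $K(\eta)=L^{-2}\sum_{m\in\{0,\dots,L-1\}^2}e^{2\pi im\cdot\eta}$. Then $K(0)=1$ and $\int_{\T^2}|K|^2=L^{-2}$. Apply the last inequality to $g=\hat f\,K(\cdot-\xi')$, bound its left-hand side from below by $|\hat f(\xi')|^2$, and integrate over $\xi'\in\T^2$.
\end{proof}

\section{An integral estimate for the pixel projector}

\begin{lemma}\label{lem:integral}
With $\Sigma_j(r)=\sum_{m\in\Z}|r+m|^{-j}$, we have $\pi\int_0^1\Sigma_2/\Sigma_3\,dr<1$.
\end{lemma}

\begin{proof}
Put $y=\cos\pi r$, $A=1+2y^2$ and $B=2+11y^2+2y^4$. The first of the following identities is classical, and the others follow by differentiation:
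\[
\Sigma_2=\frac{\pi^2}{\sin^2\pi r},\qquad
\Sigma_4=\frac{\pi^4A}{3\sin^4\pi r},\qquad
\Sigma_6=\frac{\pi^6B}{15\sin^6\pi r}.
\]
H\"older's inequality gives $\Sigma_4^3\le\Sigma_3^2\Sigma_6$. Together with Cauchy--Schwarz, this yields
\[
\pi\int_0^1\frac{\Sigma_2}{\Sigma_3}\,dr
\le\frac2\pi\sqrt{\frac95}\int_0^1\frac{B^{1/2}}{A^{3/2}}\,dy
\le\frac2\pi\Big(\frac95\int_0^1\frac B{A^2}\,dy\int_0^1\frac{dy}A\Big)^{1/2}.
\]
Now $B/A^2=3/A+\frac d{dy}\big((y^3-y)/A\big)$ and $\int_0^1dy/A=\arctan(\sqrt2)/\sqrt2$. The right-hand side therefore equals $\frac2\pi\sqrt{27/10}\,\arctan\sqrt2$. Finally,
\[
\sqrt{27/10}\,\arctan\sqrt2<1.6432\cdot0.9554<1.57<\pi/2 .\qedhere
\]
\end{proof}

\end{document}
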